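\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}
\allowdisplaybreaks[1]

\begin{document}
\title{Exact Solutions to the Minimum Average Distance Problem for Nonbinary Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The problem of Ahlswede and Katona (1977) asks for the minimum average Hamming distance of a code with given length $N$ and size $M$. For every alphabet size $q\ge3$, we solve it exactly along a sequence of densities $M/q^{N}$ tending to zero, for all sufficiently large $N$. The optimal codes are the maximum anticodes of Ahlswede and Khachatrian. More precisely, for all but finitely many pairs $(q,t)$ with $q\ge3$ and $t\ge2$, their anticode of diameter $N-t$ is, up to equivalence, the only code of its size with minimum average distance, provided that $N-t$ is even or $N\ge t+2\lfloor\frac{t-2}{q-2}\rfloor$. (If two of their anticodes tie in size, the one of smaller radius must be taken.) The binary case is different: there it is known that at small densities no code attains the dimension-free optimum. For fixed $q\ge3$ we also prove a three-term asymptotic bound, valid at all small densities, whose constant term is best possible. Consequences for Fourier weights and for noise stability at small correlation are given.
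\end{abstract}

\section{Introduction}

Let $\Sigma:=\{0,1,\dots,q-1\}$. A $q$-ary $(N,M)$-code is a set $A$ of $M$ words in $\Sigma^{N}$, and its density is $a:=M/q^{N}$. Its average distance $D(A)$ is the expected Hamming distance between two codewords chosen independently and uniformly. Ahlswede and Katona \cite{AK77} asked, for $q=2$, how small $D(A)$ can be for given $N$ and $M$.

Exact answers are scarce. Binary subcubes were shown to be optimal at density $1/2$ by Alth\"ofer and Sillke \cite{AS}, at density $1/4$ by Fu, Wei, and Yeung \cite{FWY}, and recently at density $1/8$ by Fang and Huang \cite{FH}. Yu and Tan \cite{YT} improved the linear programming bound of \cite{FWY}, and proved that this program yields nothing further as $N\to\infty$. Yu \cite{Yu} later determined the limiting optimum at all sufficiently small densities. It is a Gaussian quantity, which Hamming balls approach and which no code attains. Small binary codes were studied by K\"undgen \cite{Ku} and Mounits \cite{Mo}. For general alphabets, Ahlswede and Alth\"ofer \cite{AA} found the minimum up to an error $o(N)$, and Fu, Kl{\o}ve, and Shen \cite{FKS} extended the inequality of \cite{AS}. None of these works identifies, over a fixed alphabet, codes of arbitrarily small density that are exactly optimal in all large lengths.

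The worst-case version of the problem, in which the average distance is replaced by the diameter, is much better understood. Ahlswede and Khachatrian \cite{AKh} proved that the maximum size of a code with given diameter is attained by the product of a Hamming ball with a full Hamming space; see also Frankl and Tokushige \cite{FT}. In this paper we show that, for $q\ge3$, the same codes solve the average version. Apart from finitely many triples $(q,n,r)$, we prove the following two statements.
\begin{itemize}
\item If $qr+2\le n\le qr+q-1$, then the product of a ball of radius $r$ in $\Sigma^{n}$ with $\Sigma^{N-n}$ has minimum average distance for \emph{every} $N\ge n$.
\item If $n\ge qr+2$, then a ball of radius $r$ has minimum average distance in $\Sigma^{n}$.
\end{itemize}
In both cases the optimal code is unique up to equivalence, and for all sufficiently large $q$ there are no exceptional triples. For fixed $q$, the first statement solves the fixed-density problem along a sequence of densities whose successive ratios tend to $q-1$. The two statements together give exact solutions at a set of rates that becomes dense in $[0,1]$ as $N\to\infty$.

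Section II contains definitions and the facts about anticodes that we need. In Section III we state the main theorem and an asymptotic bound for all small densities, and compare them with earlier bounds. Sections IV and V treat Fourier weights and noise stability. The longer proofs are in the appendices.

\section{Background}

\subsection{Definitions}

From now on $q\ge3$ and $\theta:=1-1/q$. The symbols $\PP$ and $\E$ refer to a uniformly distributed word $\bX\in\Sigma^{N}$. Two codes are \emph{equivalent} if one is obtained from the other by permuting the coordinates and permuting the symbols in each coordinate. For codes $A,K$ of equal size, let
\[
\Delta(A,K):=\min\left\{|A\triangle K'|/|K|:\ K'\text{ is equivalent to }K\right\}.
\]

Let $H:=\{u\in\mathbb{R}^{\Sigma}:\sum_{s}u(s)=0\}$, with the Euclidean inner product, and let $e_{s}:=1_{\{s\}}-1/q\in H$. Thus $\|e_{s}\|^{2}=\theta$, and $\langle u,e_{s}\rangle=u(s)$ for $u\in H$. For $\bh\in H^{N}$ we write $\bh(\bx):=\sum_{i}h_{i}(x_{i})$. The \emph{bias vector} $\bb=\bb(A)\in H^{N}$ of a code $A$ is given by
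\[
b_{i}(s):=\PP(X_{i}=s\mid A)-1/q .
\]
It satisfies $\|b_{i}\|\le1$ and $\E[\bh(\bX)\mid A]=\langle\bh,\bb\rangle$. Two random codewords agree in position $i$ with probability $1/q+\|b_{i}\|^{2}$, so
\begin{equation}
D(A)=\theta N-V(A),\qquad\text{where }V(A):=\|\bb\|^{2}.\label{eq:DV}
\end{equation}
At a given density $a$, minimizing $D(A)$ therefore amounts to maximizing $V(A)$, or equivalently
\[
J(A):=a\sqrt{V(A)/\theta}.
\]

\subsection{The Ahlswede--Khachatrian Anticodes}

Let $w_{n}(\bx)$ be the number of nonzero symbols among $x_{1},\dots,x_{n}$. For $0\le r<n\le N$, define
\[
K_{n,r}:=\{\bx\in\Sigma^{N}:\ w_{n}(\bx)\le r\}.
\]
Any two words of $K_{n,r}$ agree in at least $n-2r$ positions.

\begin{thm}[Diametric Theorem \cite{AKh}]\label{thm:AK}
For $2\le t\le N$, the maximum size of a code in $\Sigma^{N}$ with diameter at most $N-t$ is attained by $K_{t+2r,r}$, where
\begin{equation}
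r=\min\left\{\left\lfloor\frac{N-t}{2}\right\rfloor,\left\lfloor\frac{t-2}{q-2}\right\rfloor\right\}.\label{eq:rAK}
\end{equation}
\end{thm}

Our proofs do not use Theorem \ref{thm:AK}. They use only the following identities, which are verified in Appendix \ref{app:A}. We write $a_{n,r}$ for the density of $K_{n,r}$, and $J_{n,r}:=J(K_{n,r})$. Neither depends on $N$.

\begin{prop}[Neighboring Anticodes]\label{prop:rec}
We have $J_{n,r}=\sqrt{n}\binom{n-1}{r}(q-1)^{r}q^{-n}$. Put
\[
j:=n+1-q(r+1),\quad\tau:=n-\frac{qr+1}{q-1},\quad\Pi:=\frac{q^{2}(r+1)(n-r)}{q-1},\quad\xi:=\frac{n+1}{n+1+\sqrt{n(n+2)}}.
\]
Then
\begin{align}
a_{n+2,r+1}&=a_{n,r}+\frac{J_{n,r}}{\Pi}\,j\sqrt{n},\label{eq:reca}\\
J_{n+2,r+1}&=\frac{J_{n,r}}{\Pi}\,(n+1)\sqrt{n(n+2)}=J_{n,r}+\frac{J_{n,r}}{\Pi}\,(j\tau-\xi).\label{eq:recJ}
\end{align}
\end{prop}

\section{The Minimum Average Distance}

\subsection{Exact Solutions}

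Our main result is the following. Its proof is given in Appendix \ref{app:B}.

\begin{thm}[Exact Optimality]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $q\ge3$, $r\ge0$, $n\ge qr+2$, and $n+q\ge C$. Assume that
\[
\text{(i) }\ n\le qr+q-1\ \text{ and }\ N\ge n,\qquad\text{or}\qquad\text{(ii) }\ N=n.
\]
Then every $A\subseteq\Sigma^{N}$ with $|A|=|K_{n,r}|$ satisfies
\begin{equation}
D(A)\ge D(K_{n,r})+\frac{\Delta(A,K_{n,r})}{(n+q)^{2}}.\label{eq:main}
\end{equation}
In particular, $K_{n,r}$ is the unique optimal code up to equivalence, and
\[
\min_{A:|A|=|K_{n,r}|}D(A)=\theta N-\theta n\left(\frac{\binom{n-1}{r}(q-1)^{r}}{\sum_{k=0}^{r}\binom{n}{k}(q-1)^{k}}\right)^{2}.
\]
\end{thm}

For $n=t+2r$, the condition $n\ge qr+2$ says that $r\le\lfloor\frac{t-2}{q-2}\rfloor$, and case (i) is the case of equality. This gives the following reformulation.

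\begin{cor}[Diametric Theorem in the Average]\label{cor:AK}
Let $q\ge3$, $2\le t\le N$, and $q+t\ge C$. If $N-t$ is even or $N\ge t+2\lfloor\frac{t-2}{q-2}\rfloor$, then the maximum anticode in Theorem \ref{thm:AK} is, up to equivalence, the unique code of its size with minimum average distance.
\end{cor}

\begin{rem}
The hypothesis $n\ge qr+2$ cannot be relaxed to $n\ge qr+1$. If $n=qr+1$ and $r\ge1$, apply Proposition \ref{prop:rec} to $(n-2,r-1)$, for which $j=0$. It shows that $K_{n-2,r-1}$ has the same size as $K_{n,r}$ and a strictly smaller average distance. So when two of these anticodes tie in size, the smaller radius must be chosen, as it is in \eqref{eq:rAK}.
\end{rem}

\begin{rem}
We have not computed $C$, and we do not know whether any exceptional triple exists. We make no claim for odd diameters when $N<t+2\lfloor\frac{t-2}{q-2}\rfloor$.
\end{rem}

We outline the proof. We tilt the uniform measure in the direction of the bias vector of a competing code $A$. The cost of each coordinate is then the free energy of the mean-field Potts model. In case (i) this model is exactly at its first-order transition, where the ordered and disordered phases both have cost zero. This is why an optimal code has $n$ strongly biased coordinates and ignores the others. A Littlewood--Offord inequality with a sharp constant forces the total cost of $A$ to be $o(1)$, and forces $A$ to be close to some $K_{n',r'}$. We then show that a small perturbation of $K_{n',r'}$ loses more than it gains, and Proposition \ref{prop:rec} gives $(n',r')=(n,r)$. Combining a positive-part bound with exponential tilting is an idea also used by Yu \cite{Yu} in the binary case.

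\subsection{All Small Densities}

Define
\[
\varphi_{q}(a):=\frac{q-2}{(q-1)\ln(q-1)}\left(\ln\frac{1}{a}-\frac{1}{2}\ln\ln\frac{1}{a}+C_{q}\right),\qquad
C_{q}:=\frac{2\ln(q-1)}{q(q-2)}+\frac{1}{2}\ln\frac{(q-1)^{3}\ln(q-1)}{2\pi q(q-2)}.
\]
The next theorem is proved in Appendix \ref{app:C}.

\begin{thm}[Sharp Asymptotic Bound]\label{thm:asym}
Fix $q\ge3$. As $a=M/q^{N}\to0$, uniformly in $N$,
\begin{equation}
\min_{A:|A|=M}D(A)\ge\theta N-\varphi_{q}(a)-o(1).\label{eq:low}
\end{equation}
The codes in case (i) of Theorem \ref{thm:main} attain this bound up to $o(1)$, so $C_{q}$ is best possible. Moreover, whenever $N\ge5\ln\frac{1}{a}$,
\begin{equation}
\min_{A:|A|=M}D(A)\le\theta N-\varphi_{q}(a)+\frac{q-2}{q-1}+o(1).\label{eq:up}
\end{equation}
\end{thm}

\subsection{Comparison with Earlier Bounds}

Parseval's identity gives $V(A)\le\frac{1-a}{qa}$; cf.\ \cite{AS,FKS}. This is tight at $a=1/q$, but it grows like a power of $1/a$, as do the binary linear programming bounds of \cite{FWY,YT}. The entropy method behind \cite{AA} and behind the proof of Chang's inequality in \cite{IMR} gives the first term of $\varphi_{q}(a)$. Theorem \ref{thm:asym} shows that this first term overestimates the optimum by an amount of order $\ln\ln\frac{1}{a}$.

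Yu and Tan \cite[Proposition 1]{YT} observed that, at a fixed density, the maximum of $V(A)$ over binary codes is non-decreasing in $N$. Their argument works for every $q$. For $q=2$ and small densities, this sequence never reaches its limit \cite{Yu}. For $q\ge3$ and the densities in case (i) of Theorem \ref{thm:main}, it is constant from $N=n$ on.

\section{Bounds on Fourier Weights}

Let $f=\sum_{m}f^{=m}$ be the orthogonal decomposition of $f=1_{A}$ by degree \cite[Chapter 8]{OD}, and let $\mathbf{W}_{m}[A]:=\E[(f^{=m})^{2}]$. Since $f^{=1}(\bx)=qa\,\bb(\bx)$, we have
\begin{equation}
\mathbf{W}_{1}[A]=qa^{2}V(A)=(q-1)J(A)^{2}.\label{eq:W1}
\end{equation}

\begin{cor}[Exact Level-1 Inequality]
Under the hypotheses of Theorem \ref{thm:main}, every code $A$ of density $a_{n,r}$ satisfies
\[
\mathbf{W}_{1}[A]\le n\binom{n-1}{r}^{2}\frac{(q-1)^{2r+1}}{q^{2n}},
\]
with equality if and only if $A$ is equivalent to $K_{n,r}$.
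\end{cor}

A Boolean function on the $\frac{1}{q}$-biased cube lifts to $\Sigma^{N}$ with the same mean and the same Fourier weights. Hence, under the same hypotheses, the Frankl family $\{S:|S\cap\{1,\dots,n\}|\ge n-r\}$ has the largest degree-$1$ weight among all families of the same $\frac{1}{q}$-biased measure.

\section{Application to Noise Stability}

Let $\mathbf{Y}$ be obtained from $\bX$ by keeping each symbol with probability $\rho$ and resampling it otherwise, independently. The noise stability of $A$ is
\[
\mathbf{Stab}_{\rho}[A]:=\PP(\bX\in A,\mathbf{Y}\in A)=\sum_{m}\rho^{m}\mathbf{W}_{m}[A].
\]
The coefficient of $\Delta$ in \eqref{eq:main} does not depend on $N$. This lets us maximize the noise stability in a range of $\rho$ that does not depend on $N$ either.

\begin{prop}
Under the hypotheses of Theorem \ref{thm:main}, let $a=a_{n,r}$ and $0<\rho\le\frac{a}{4(n+q)^{4}}$. Then, up to equivalence, $K_{n,r}$ is the unique maximizer of $\mathbf{Stab}_{\rho}$ among the subsets of $\Sigma^{N}$ of density $a$.
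\end{prop}

\begin{IEEEproof}
Let $\Delta=\Delta(A,K_{n,r})$. Let $f$ be the indicator of a copy of $K_{n,r}$ closest to $A$, and put $d:=1_{A}-f$, so that $\E|d|=\E d^{2}=a\Delta$. Since $f$ depends on $n$ coordinates, $\|f^{=m}\|_{\infty}\le2^{m}\binom{n}{m}$. Using $2n\rho\le1$, we get
\[
\sum_{m\ge2}\rho^{m}\left(\mathbf{W}_{m}[A]-\mathbf{W}_{m}[K_{n,r}]\right)=\sum_{m\ge2}\rho^{m}\left(2\E[f^{=m}d]+\E[(d^{=m})^{2}]\right)\le9n^{2}\rho^{2}a\Delta.
\]
By \eqref{eq:main} and \eqref{eq:W1}, the term $m=1$ contributes at most $-\rho qa^{2}\Delta/(n+q)^{2}$. The total is negative unless $\Delta=0$.
\end{IEEEproof}

\appendices

\section{Proof of Proposition \ref{prop:rec}}\label{app:A}

By symmetry, the bias vector of $K_{n,r}$ has $b_{i}=ze_{0}$ for $i\le n$ and $b_{i}=0$ for $i>n$, where
\[
a_{n,r}\,z=\PP(K_{n,r},X_{1}=0)-\PP(K_{n,r},X_{1}=1)=\binom{n-1}{r}(q-1)^{r}q^{-n}.
\]
Since $J_{n,r}=a_{n,r}z\sqrt{n}$, this proves the formula for $J_{n,r}$, and with it the first equality in \eqref{eq:recJ}. For the second, note that $\Pi=(n+1-j)(n+1+\frac{j}{q-1})=(n+1)^{2}-j\tau$ and $(n+1)\sqrt{n(n+2)}=(n+1)^{2}-\xi$.

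In passing from $K_{n,r}$ to $K_{n+2,r+1}$, we gain the words with $w_{n}=r+1$ and $x_{n+1}=x_{n+2}=0$. We lose those with $w_{n}=r$ and $x_{n+1},x_{n+2}\ne0$. The density therefore changes by
\[
\frac{(q-1)^{r+1}}{q^{n+2}}\left[\binom{n}{r+1}-(q-1)\binom{n}{r}\right]=\sqrt{n}J_{n,r}\frac{q-1}{q^{2}}\left[\frac{1}{r+1}-\frac{q-1}{n-r}\right],
\]
which is \eqref{eq:reca}.

\section{Proof of Theorem \ref{thm:main}}\label{app:B}

We prove four lemmas and then the theorem. Throughout this appendix, $c$ denotes a positive absolute constant that may change from line to line.

\subsection{The Potts Free Energy}

For a parameter $0<p\le1/q$, put
\[
\lambda:=\ln\frac{(1-p)(q-1)}{p},\qquad\alpha:=1-\frac{p}{\theta},\qquad\beta:=\frac{\lambda}{\alpha},\qquad\omega:=\frac{\lambda}{2}(\theta+p)-\ln(q(1-p)).
\]
Then $\frac12\le\alpha<1$, $\ln4\le\lambda\le2\ln\frac{1}{p}$, and $\omega\le\lambda$. Also $\omega=0$ when $p=1/q$. For $h\in H$, let
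\[
\Lambda(h):=\ln\Big(\frac{1}{q}\sum_{s}e^{h(s)}\Big),\qquad\nu_{h}(s):=\frac{1}{q}e^{h(s)-\Lambda(h)}.
\]
The distribution $\nu_{\lambda e_{s}}=1/q+\alpha e_{s}$ gives mass $1-p$ to $s$ and mass $\frac{p}{q-1}$ to every other symbol. Hence
\begin{equation}
\Lambda(\lambda e_{s})=\lambda\theta-\ln(q(1-p))=\omega+\frac{\beta}{2}\alpha^{2}\theta.\label{eq:Lam}
\end{equation}
Define
\[
g(u):=\omega+\frac{\beta}{2}\|u\|^{2}-\Lambda(\beta u),\qquad u\in H.
\]
The points $0$ and $\alpha e_{s}$ are critical points of $g$, with $g(0)=\omega$ and $g(\alpha e_{s})=0$. Up to an additive constant, $g$ is the free energy of the Curie--Weiss--Potts model. Its minimizers and their nondegeneracy are known; see Ellis and Wang \cite{EW}. We need an estimate that is uniform in $q$ and $p$, so we give a full proof.

\begin{lem}\label{lem:potts}
We have $\omega\ge c(1-qp)$. Moreover, for every $u\in H$ with $\|u\|\le1$, there is $u^{\circ}\in\{0\}\cup\{\alpha e_{s}:s\in\Sigma\}$ such that
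\begin{equation}
g(u)\ge c\left(\beta\|u-u^{\circ}\|^{2}+\omega1\{u^{\circ}=0\}\right).\label{eq:potts}
\end{equation}
\end{lem}

\begin{IEEEproof}
Let $\psi(p):=\frac{\theta-p}{1-p}-p\lambda$. Then $\psi'(p)=\frac{1}{1-p}-\frac{1}{q(1-p)^{2}}-\lambda\le1-\lambda<0$, so
\[
\psi(p)\ge\psi(1/q)=\frac{q-2}{q-1}-\frac{2\ln(q-1)}{q}\ge c.
\]
The last step holds because $\psi(1/q)$ is positive (use $2\ln x<x-1/x$ with $x=q-1$) and tends to $1$ as $q\to\infty$. Since $d\omega/dp=-\psi(p)/(2p)\le-cq$, the first claim follows.

\emph{Nondegeneracy.} The Hessian of $g$ at $u$ is the form $v\mapsto\beta\|v\|^{2}-\beta^{2}\mathrm{Var}_{\nu_{\beta u}}(v)$ on $H$. At $u=\alpha e_{s}$, the variance has eigenvalue $p(1-p)/\theta$ in the direction $e_{s}$, and the smaller eigenvalue $\frac{p}{q-1}$ on the orthogonal complement. Since $\psi(p)>0$ means $\beta p(1-p)/\theta<1$, the Hessian is positive definite there. If $p=1/q$, it is also positive definite at $u=0$, where the only eigenvalue of the variance is $1/q=p(1-p)/\theta$.

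\emph{Minimizers.} The function $g$ is coercive. At a minimizer $u$, the distribution $\nu=\nu_{\beta u}$ satisfies $u=\nu-1/q$, so $\ln\nu(s)-\beta\nu(s)$ does not depend on $s$. If $u\ne0$, then $\nu$ takes exactly two values, and the larger one exceeds $1/\beta$. If it were taken at two symbols $s,s'$, the Hessian would be negative on $e_{s}-e_{s'}$. Hence $\beta u=ye_{s}$ for some $s$ and some $y>0$. Now
\[
\frac{d}{dy}\,g(ye_{s}/\beta)=\theta\left(\frac{y}{\beta}-\frac{e^{y}-1}{e^{y}+q-1}\right).
\]
The second derivative of the right side vanishes only once, so the right side has at most three zeros. Two of them are $0$ and the strict local minimum $\lambda$. A minimizer $y\notin\{0,\lambda\}$ would be a third, and there would be a fourth between $y$ and $\lambda$. We conclude that $g\ge0$, and that its zeros are the points $\alpha e_{s}$, together with $0$ if $p=1/q$.

\emph{Bounded $\lambda$.} Fix $\lambda_{0}$ and suppose that $\lambda\le\lambda_{0}$. Then $q$ takes finitely many values and $(p,u)$ ranges over a compact set. Near the points $(p,\alpha e_{s})$ and $(1/q,0)$, the estimate \eqref{eq:potts} follows from Taylor's theorem and nondegeneracy. Away from these points $g$ is bounded below, and \eqref{eq:potts} holds with $u^{\circ}=0$.

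\emph{Large $\lambda$.} Suppose that $\lambda\ge\lambda_{0}$, a sufficiently large absolute constant. Let $s$ maximize $u(s)$, and put $d:=\|u-\alpha e_{s}\|$. From $e^{x}\le1+x+x^{2}e^{\max\{x,0\}}$ we get
\begin{equation}
\Lambda(\beta u)\le\ln\left(1+\beta^{2}\|u\|^{2}e^{\beta u(s)}/q\right).\label{eq:trop}
\end{equation}
There are three cases.
\begin{enumerate}
\item Let $d\le1/16$. Put $v:=\beta(u-\alpha e_{s})$ and $z:=v-v(s)$. Then $|z|\le\sqrt{2}\beta d\le\lambda/4$, and $z$ vanishes with probability at least $1-p$ under $\nu=\nu_{\lambda e_{s}}$. By \eqref{eq:Lam},
\[
g(u)=\frac{\beta}{2}d^{2}-\left(\ln\E_{\nu}e^{z}-\E_{\nu}z\right)\ge\frac{\beta}{2}d^{2}-\E_{\nu}[e^{z}-1-z]\ge\frac{\beta}{2}d^{2}-2p\beta^{2}d^{2}e^{\lambda/4}.
\]
As $p\le e^{-\lambda/2}$, this is at least $\beta d^{2}/4$. Take $u^{\circ}=\alpha e_{s}$.
\item Let $\|u\|\le1/32$ and $\ln q\ge\lambda/8$. By \eqref{eq:trop}, $\Lambda(\beta u)\le\beta^{2}\|u\|^{2}e^{-\lambda/16}$, so $g(u)\ge\omega+\beta\|u\|^{2}/4$. Take $u^{\circ}=0$.
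\item Otherwise $d>1/16$, and either $\|u\|>1/32$ or $\ln q<\lambda/8$. The latter implies $\omega\ge\lambda/3-\lambda/8$. In both situations $T:=\omega+\frac{\beta}{2}\|u\|^{2}\ge c\lambda$. Also
\[
T-\beta u(s)+\ln q=\frac{\beta}{2}d^{2}-(\beta-\lambda)u(s)+\lambda p-\ln(1-p)\ge c\lambda,
\]
because $\beta-\lambda=\beta p/\theta=O(1)$. By \eqref{eq:trop}, $\Lambda(\beta u)\le\max\{0,\beta u(s)-\ln q\}+O(\ln\lambda)$. Hence $g(u)\ge c\lambda$, and we take $u^{\circ}=0$.
\end{enumerate}
This proves \eqref{eq:potts} in all cases.
\end{IEEEproof}

\subsection{A Littlewood--Offord Bound}

Let $P_{m}(k):=\binom{m}{k}p^{k}(1-p)^{m-k}$ and $P_{m}^{*}:=\max_{k}P_{m}(k)$. Then
\begin{equation}
P_{m}^{*}\text{ is non-increasing and }(m+1)P_{m}^{*}\text{ is non-decreasing in }m.\label{eq:mono}
\end{equation}
The first property holds because $P_{m+1}$ is an average of two shifts of $P_{m}$. The second follows from the identity
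\[
(m+1)P_{m}(k)=(m+1-k)P_{m+1}(k)+(k+1)P_{m+1}(k+1).
\]
Define
\[
\phi(y):=\max\{1+y,0\}\,e^{-y},\qquad\mu:=\frac{\lambda}{e^{\lambda}-1},\qquad\kappa=\kappa(\lambda):=\frac{e^{\mu}}{1-e^{-\lambda}}.
\]
The function $\phi$ is unimodal and attains its maximum $1$ only at $y=0$. The function $\kappa$ is continuous, exceeds $1$, and tends to $1$ as $\lambda\to\infty$. For every $\lambda>0$, summing the series gives
\begin{equation}
\sum_{k\in\mathbb{Z}}\phi(y+k\lambda)=\kappa(\lambda)\,\phi(y+\mu),\qquad-1<y\le\lambda-1.\label{eq:lattice}
\end{equation}
It follows that the sum of $\phi$ over any finite set with gaps at least $\lambda$ is at most $\kappa(\lambda)$. Indeed, the points of such a set can be moved towards $0$ until all gaps equal $\lambda$, and this does not decrease the sum.

The next lemma adapts the Sperner-type argument of Erd\H{o}s \cite{Er}, using Lubell's random chains \cite{Lu}.

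\begin{lem}\label{lem:chain}
Let $\bh\in H^{N}$ and $0<\delta\le1/4$. Suppose that $m$ of the $h_{i}$ are within distance $\delta$ of $\{\lambda e_{s}:s\in\Sigma\}$. Let $\widetilde{\E}$ denote expectation when $\bX$ has law $\prod_{i}\nu_{h_{i}}$. Then for every $y\in\mathbb{R}$,
\[
\widetilde{\E}\,\phi(\bh(\bX)-y)\le e^{2\delta}\kappa(\lambda-2\delta)P_{m}^{*}.
\]
\end{lem}

\begin{IEEEproof}
After relabeling, $\|h_{i}-\lambda e_{0}\|\le\delta$ for $i\le m$. For these $i$ we have $\nu_{h_{i}}\ge e^{-2\delta}\nu_{\lambda e_{0}}$. So we may draw $X_{i}$ from $\nu_{\lambda e_{0}}$ with probability $e^{-2\delta}$, and from a residual distribution otherwise. Let $T$ be the set of coordinates drawn in the first way.

Condition on $T$, on all $X_{i}$ with $i\notin T$, and, for each $i\in T$, on the symbol that $X_{i}$ takes if it is nonzero. Then $\bh(\bX)$ is a function of the set $\{i\in T:X_{i}\ne0\}$, which contains each element of $T$ independently with probability $p$. Adding an element to this set lowers $\bh(\bX)$ by at least $\lambda-2\delta$. So the sum of $\phi(\bh(\bX)-y)$ along any maximal chain of subsets of $T$ is at most $\kappa(\lambda-2\delta)$. The $k$th member of a uniformly random maximal chain is a uniformly random $k$-subset. Therefore the conditional expectation is at most $\kappa(\lambda-2\delta)P_{|T|}^{*}$.

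Finally, $|T|$ is binomial with parameters $m$ and $e^{-2\delta}$, so the mean of $\frac{m+1}{|T|+1}$ is at most $e^{2\delta}$. By \eqref{eq:mono}, the mean of $P_{|T|}^{*}$ is at most $e^{2\delta}P_{m}^{*}$.
\end{IEEEproof}

For a code $A$ with density $a$ and bias vector $\bb$, define
\[
\Psi(A):=a\exp\Big(\frac{\beta}{2}V(A)-N\omega\Big),\qquad G(A):=\sum_{i=1}^{N}g(b_{i}).
\]
Let $\bb^{\circ}=(b_{i}^{\circ})$ be given by Lemma \ref{lem:potts}, and let $n'$ be the number of $i$ with $b_{i}^{\circ}\ne0$. Then
\begin{equation}
\beta\|\bb-\bb^{\circ}\|^{2}+(N-n')\omega\le G(A)/c,\qquad\|\bb^{\circ}\|=\alpha\sqrt{\theta n'}.\label{eq:G}
\end{equation}

\begin{lem}\label{lem:global}
Consider a sequence of tuples $(q,p,N,A,n)$ with $V(A)\ge(1-o(1))\alpha^{2}\theta n$. Assume that $np\to0$, or that $n\to\infty$ and $\lambda=O(\ln n)$. Then
\[
\Psi(A)\le(1+o(1))\,\kappa P_{n}^{*}\,e^{-\min\{G(A),1\}}.
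\]
\end{lem}

\begin{IEEEproof}
Write $V=V(A)$ and $G=G(A)$. Take $\bh=\beta\bb$ and $Y:=\bh(\bX)-\beta V$. Since $\sum_{i}\Lambda(h_{i})=N\omega+\frac{\beta}{2}V-G$, a change of measure gives $\Psi(A)=e^{-G}\widetilde{\E}[1_{A}e^{-Y}]$. Since $\E[Y\mid A]=0$, it also gives $\widetilde{\E}[1_{A}Ye^{-Y}]=0$. Hence
\begin{equation}
\Psi(A)=e^{-G}\,\widetilde{\E}[1_{A}(1+Y)e^{-Y}]\le e^{-G}\,\widetilde{\E}\phi(Y)\le e^{-G}.\label{eq:tilt}
\end{equation}
This suffices if $np\to0$, since then $P_{n}^{*}\to1$. It also suffices if $G\ge1+\ln(n+1)$, since $P_{n}^{*}\ge\frac{1}{n+1}$.

In the remaining case $n\to\infty$ and both $G$ and $\lambda$ are $O(\ln n)$. By \eqref{eq:G} and the assumption on $V$, we have $n'\ge(1-o(1))n$. Take $\delta=n^{-1/4}$. Again by \eqref{eq:G}, the number of $i$ with $\beta\|b_{i}-b_{i}^{\circ}\|>\delta$ is $O(\beta G/\delta^{2})=o(n)$. So Lemma \ref{lem:chain} applies with $m\ge(1-o(1))n$. By \eqref{eq:mono} it gives $\widetilde{\E}\phi(Y)\le(1+o(1))\kappa P_{n}^{*}$, which we insert into \eqref{eq:tilt}.
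\end{IEEEproof}

\subsection{Layers}

Fix $1\le m\le N$, write $w=w_{m}$, and let $\mathbf{u}_{m}\in H^{N}$ have $\alpha e_{0}$ in its first $m$ coordinates and $0$ in the others. For a code $A$ of density $a$, put
\[
\bar{w}:=\E[w\mid A],\qquad y_{k}:=\lambda(\bar{w}-k),\qquad Z_{m}(A):=a\,e^{-\lambda\bar{w}}(q(1-p))^{m}.
\]
Since $\PP(w=k)=P_{m}(k)e^{\lambda k}(q(1-p))^{-m}$, we have
\begin{equation}
\frac{\PP(w=k)}{a}=\frac{P_{m}(k)e^{-y_{k}}}{Z_{m}(A)}.\label{eq:layer}
\end{equation}
Since $\beta\langle\bb,\mathbf{u}_{m}\rangle=\lambda(m\theta-\bar{w})$, expanding $\|\bb-\mathbf{u}_{m}\|^{2}$ and using \eqref{eq:Lam} gives
\begin{equation}
\Psi(A)=Z_{m}(A)\exp\Big(\frac{\beta}{2}\|\bb-\mathbf{u}_{m}\|^{2}-(N-m)\omega\Big).\label{eq:PsiZ}
\end{equation}
Linear functions orthogonal to $\mathbf{u}_{m}$ are concentrated on every layer.

\begin{lem}\label{lem:layer}
Let $\bz\in H^{N}$ be a unit vector orthogonal to $\mathbf{u}_{m}$. For $0\le k\le m$ and $x\in\mathbb{R}$,
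\[
\E[\bz(\bX)\mid w=k]=0,\qquad\E[e^{x\bz(\bX)}\mid w=k]\le e^{x^{2}}.
\]
\end{lem}

\begin{IEEEproof}
Orthogonality means that $\sum_{i\le m}z_{i}(0)=0$. Given $w=k$, the set $T:=\{i\le m:X_{i}\ne0\}$ is a uniformly random $k$-subset. Given $T$, the coordinates are independent, and $x\bz(\bX)$ has mean
\[
S:=\sum_{i\le m}d_{i}\Big(1\{i\in T\}-\frac{k}{m}\Big),\qquad d_{i}:=-\frac{xz_{i}(0)}{\theta}.
\]
This gives the first claim. Each $z_{i}$ has range of length at most $\sqrt{2}\|z_{i}\|$. So Hoeffding's lemma \cite{Ho} gives $\E[e^{x\bz(\bX)}\mid T]\le e^{S+x^{2}/4}$.

Split $S=S_{+}+S_{-}$ according to the sign of $d_{i}$. A fixed set $U$ is contained in $T$ with probability at most $(k/m)^{|U|}$. Expanding $\prod_{d_{i}>0}(1+(e^{2d_{i}}-1)1\{i\in T\})$ therefore shows that $\E e^{2S_{+}}$ is at most its value for independent indicators. By Hoeffding's lemma, that value is at most $\exp(\frac12\sum_{d_{i}>0}d_{i}^{2})$. The complement of $T$ gives the analogous bound for $S_{-}$. By the Cauchy--Schwarz inequality, $\E e^{S}\le\exp(\frac14\sum_{i}d_{i}^{2})\le e^{9x^{2}/16}$, and the second claim follows.
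\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:main}}

Suppose that the theorem is false. Then there is a sequence of tuples $(q,n,r,N,A)$ satisfying its hypotheses, with $n+q\to\infty$, such that
\begin{equation}
V(A)>V(K)-\gamma\Delta,\qquad\text{where }K:=K_{n,r},\quad\gamma:=(n+q)^{-2},\quad\Delta:=\Delta(A,K).\label{eq:counter}
\end{equation}
Necessarily $0<\Delta\le2$. All asymptotic notation refers to this sequence, and we pass to subsequences freely. Set
\[
t:=n-2r,\qquad p:=\min\Big\{\frac{1}{q},\frac{r+1}{n+1}\Big\},\qquad\epsilon:=1-qp.
\]
Then $r\le(n+1)p\le r+1$, so $P_{n}(r)=P_{n}^{*}$. If $n\le qr+q-1$, then $p=1/q$ and $\epsilon=\omega=0$. Otherwise $N=n$. In both cases $(N-n)\omega=0$.

We may assume that one of the following holds along the whole sequence:
\begin{itemize}
\item $n\le\sqrt{q}$, in which case $r=0$ and $np\to0$;
\item $n>\sqrt{q}$, in which case $n\to\infty$ and $\lambda=O(\ln n)$.
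\end{itemize}
Also $\beta\gamma\to0$, because $\beta=O(\ln(n+q))$.

\emph{Step 1: The anticode.} Let $\bar{w}_{K}:=\E[w_{n}\mid K]$. By \eqref{eq:layer}, $\PP(w_{n}=r-i\mid K)$ is proportional to $P_{n}(r-i)e^{-\lambda i}$, and
\[
Z_{n}(K)=e^{\lambda(r-\bar{w}_{K})}\sum_{i=0}^{r}P_{n}(r-i)e^{-\lambda i}.
\]
We claim that
\begin{equation}
\lambda(r-\bar{w}_{K})=\mu+o(1),\qquad Z_{n}(K)\sim\kappa P_{n}^{*}.\label{eq:ball}
\end{equation}
The ratios $P_{n}(r-i)/P_{n}(r)$ are at most $1$. If $\lambda\to\infty$, only the term $i=0$ matters, while $\mu\to0$ and $\kappa\to1$. If $\lambda$ is bounded, then $p$ is bounded away from $0$ and $n\to\infty$. The ratios then tend to $1$ for each fixed $i$, and \eqref{eq:ball} follows by dominated convergence.

Next, $\|\bb(K)-\mathbf{u}_{n}\|=|np-\bar{w}_{K}|/\sqrt{\theta n}$. The numerator is bounded, and it tends to $0$ if $n\le\sqrt{q}$. Together with \eqref{eq:PsiZ}, this gives
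\begin{equation}
\|\bb(K)-\mathbf{u}_{n}\|\to0,\qquad\sqrt{V(K)}=\alpha\sqrt{\theta n}+o(1),\qquad\Psi(K)\ge(1-o(1))\kappa P_{n}^{*}.\label{eq:ball2}
\end{equation}

\emph{Step 2: The bias vector of $A$.} By \eqref{eq:counter}, $\Psi(A)\ge(1-o(1))\Psi(K)$. Comparing \eqref{eq:ball2} with Lemma \ref{lem:global}, we obtain
\[
G(A)\to0,\qquad\Psi(A)\sim\Psi(K)\sim\kappa P_{n}^{*},\qquad V(A)=V(K)+o(1).
\]
Replacing $A$ by an equivalent code, we may assume that $\bb^{\circ}=\mathbf{u}_{n'}$. By \eqref{eq:G}, $\beta\|\bb-\mathbf{u}_{n'}\|^{2}\to0$ and $(N-n')\omega\to0$. Hence $\sqrt{n'}=\sqrt{n}+o(1)$. Since $\omega\ge c\epsilon$, and $\epsilon>0$ forces $N=n$, we conclude that
\begin{equation}
|n'-n|=o(\sqrt{n}),\qquad\epsilon|n'-n|\to0.\label{eq:window}
\end{equation}
By \eqref{eq:PsiZ} and \eqref{eq:mono},
\begin{equation}
Z_{n'}(A)\sim\kappa P_{n}^{*}\sim\kappa P_{n'}^{*}.\label{eq:ZA}
\end{equation}

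\emph{Step 3: $A$ is close to an anticode of the same diameter.} From now on $w$, $\bar{w}$, and $y_{k}$ refer to the code $A$ and to $m=n'$. Let $r'$ be the largest integer with $y_{r'}>-1$, and put
\[
K':=\{w\le r'\},\qquad E_{k}:=(A\triangle K')\cap\{w=k\},\qquad\eta_{k}:=\frac{\PP(E_{k})}{a},\qquad\eta:=\sum_{k}\eta_{k}.
\]
We have $\E[1_{A}(1+y_{w})]=a$, and $1+y_{w}$ is positive exactly on $K'$. So \eqref{eq:layer}, \eqref{eq:lattice}, and \eqref{eq:ZA} give
\[
1+\sum_{k}\eta_{k}|1+y_{k}|=\frac{\E[1_{K'}(1+y_{w})]}{a}=\frac{\sum_{k}P_{n'}(k)\phi(y_{k})}{Z_{n'}(A)}\le(1+o(1))\,\phi(y_{r'}+\mu).
\]
Since $\phi\le1$, it follows that
\begin{equation}
y_{r'}=-\mu+o(1),\qquad\sum_{k}\eta_{k}|1+y_{k}|\to0.\label{eq:phase}
\end{equation}
As $\lambda\ge\ln4$, we have $0<\mu<0.47$. So eventually $1+y_{k}\ge\frac12$ for $k\le r'$, and $|1+y_{k}|\ge\frac{\lambda}{4}(k-r')$ for $k>r'$. Therefore
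\begin{equation}
\eta\to0,\qquad\lambda\sum_{k>r'}(k-r')\eta_{k}\to0.\label{eq:eta}
\end{equation}
In particular $K'$ is nonempty, so $r'\ge0$.

The codes $A$ and $K$ have the same density, and $Z_{n'}(A)\sim Z_{n}(K)$. Taking logarithms and using \eqref{eq:ball} and \eqref{eq:phase}, we get
\[
\lambda(r-r')-(n-n')\ln(q(1-p))\to0.
\]
If $n'=n$, this forces $r'=r$. Otherwise $\epsilon\to0$ by \eqref{eq:window}, and
\[
\lambda-2\ln(q(1-p))=\ln\frac{\theta}{(1-\epsilon)(\theta+\epsilon/q)}=O(\epsilon).
\]
By \eqref{eq:window} again, the integer $2(r-r')-(n-n')$ tends to $0$. In either case we eventually have $n'=t+2r'$ and $K'=K_{n',r'}$.

\emph{Step 4: Perturbing $K'$ does not help.} Let $\bb^{\perp}$ be the component of $\bb$ orthogonal to $\mathbf{u}_{n'}$. We first show that
\begin{equation}
\|\bb^{\perp}\|^{2}\le o(1)\,\eta.\label{eq:perp}
\end{equation}
Assume that $\bb^{\perp}\ne0$, and let $\bz:=\bb^{\perp}/\|\bb^{\perp}\|$ and $L_{k}:=\PP(w=k)/a$. If $\eta_{k}>0$, Jensen's inequality and Lemma \ref{lem:layer} give $\exp(x\E[\bz(\bX)\mid E_{k}])\le e^{x^{2}}L_{k}/\eta_{k}$ for every $x$. Hence $|\E[\bz(\bX)\mid E_{k}]|\le2\sqrt{\ln(L_{k}/\eta_{k})}$.

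By Lemma \ref{lem:layer} we also have $a\|\bb^{\perp}\|=\E[(1_{A}-1_{K'})\bz(\bX)]$. On the layer $\{w=k\}$, the function $1_{A}-1_{K'}$ equals $1_{E_{k}}$ or $-1_{E_{k}}$. So the Cauchy--Schwarz inequality yields
\[
\|\bb^{\perp}\|^{2}\le4\eta\sum_{k}\eta_{k}\ln\frac{L_{k}}{\eta_{k}}.
\]
By \eqref{eq:layer}, \eqref{eq:ZA}, and \eqref{eq:phase}, $L_{k}\le2e^{\lambda(k-r')}$. Since $\sum_{k}2e^{-\lambda|k-r'|}\le4$, the log-sum inequality gives
\[
\sum_{k}\eta_{k}\ln\frac{L_{k}}{\eta_{k}}\le2\lambda\sum_{k>r'}(k-r')\eta_{k}+\eta\ln\frac{4}{\eta}.
\]
The right side tends to $0$ by \eqref{eq:eta}, which proves \eqref{eq:perp}.

The component of $\bb$ along $\mathbf{u}_{n'}$ has signed length $(n'\theta-\bar{w})/\sqrt{\theta n'}$. By Step 2 this equals $\alpha\sqrt{\theta n'}+o(1)\ge c\sqrt{n}$. So \eqref{eq:perp} implies
\begin{equation}
J(A)\le\frac{\E[1_{A}(n'-w/\theta)]}{\sqrt{n'}}+o(1)\frac{a\eta}{\sqrt{n}},\qquad\text{whereas}\qquad J(K')=\frac{\E[1_{K'}(n'-w/\theta)]}{\sqrt{n'}}.\label{eq:Jpar}
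\end{equation}
For $k\ge0$ let $n_{k}:=t+2k$. Write $a_{k},J_{k},j_{k},\tau_{k},\Pi_{k},\xi_{k}$ for the quantities of Proposition \ref{prop:rec} at $(n_{k},k)$. Put
\[
\sigma:=\frac{\tau_{r'}-3/4}{\sqrt{n'}},\qquad\Gamma_{k}:=J_{k}-\sigma a_{k}.
\]
The function
\[
n'-\frac{w}{\theta}-\sigma\sqrt{n'}=\frac{q(r'-w)+1}{q-1}+\frac{3}{4}
\]
is at least $3/4$ on $K'$ and at most $-1/4$ outside $K'$. Hence \eqref{eq:Jpar} gives, eventually,
\begin{equation}
J(A)-\sigma a\le\Gamma_{r'}-\frac{a\eta}{5\sqrt{n}}.\label{eq:upper}
\end{equation}
On the other hand, \eqref{eq:counter} and $V(K)\ge cn$ give
\begin{equation}
J(A)-\sigma a\ge\Gamma_{r}-O\Big(\frac{a\gamma\Delta}{\sqrt{n}}\Big).\label{eq:lower}
\end{equation}
If $r'=r$, then $\eta\ge\Delta>0$. Since $\gamma\to0$, the two bounds contradict each other.

\emph{Step 5: The case $r'\ne r$.} Now $n'\ne n$, so $n\to\infty$ by \eqref{eq:window}. We have $\tau_{k}/\sqrt{n_{k}}=F(n_{k})$, where
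\[
F(x):=\frac{(q-2)x+qt-2}{2(q-1)\sqrt{x}},\qquad F'(x)=\frac{(q-2)(x-n)-2(n-qr-1)}{4(q-1)x^{3/2}}.
\]
By the choice of $p$, $0<n-qr-1\le q+\epsilon(n+1)$. So by \eqref{eq:window}, the variation of $F$ between $n$ and $n'$ is
\[
O\left(n^{-3/2}|n'-n|\left(|n'-n|+\epsilon n\right)\right)=o(n^{-1/2}).
\]
Thus $\tau_{k}-\sigma\sqrt{n_{k}}\to3/4$ and $\xi_{k}\to1/2$, uniformly for $k$ between $r$ and $r'$. For these $k$, Proposition \ref{prop:rec} gives
\[
\Gamma_{k+1}-\Gamma_{k}=\frac{J_{k}}{\Pi_{k}}\left[j_{k}\Big(\frac{3}{4}+o(1)\Big)-\frac{1}{2}+o(1)\right],\qquad j_{k}=t-1-(q-2)(k+1).
\]
If $r'\le k<r$, then $j_{k}\ge n-qr-1\ge1$, and the bracket is at least $1/5$. If $r\le k<r'$, then $N\ge n'>n$, so we are in case (i). Then $j_{k}\le n+1-q(r+1)\le0$, and the bracket is at most $-1/5$.

So $\Gamma_{k}$ increases at every step from $r'$ towards $r$. We keep only the last step. If $r'<r$, then \eqref{eq:recJ} gives $J_{r-1}/\Pi_{r-1}\ge J_{r}/n^{2}$. If $r'>r$, we use $\Pi_{r}\le\frac32n(n+q)$. Since $J_{r}\ge ca\sqrt{n}$, in both cases
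\[
\Gamma_{r}-\Gamma_{r'}\ge\frac{J_{r}}{8n(n+q)}\ge\frac{ca}{(n+q)\sqrt{n}}.
\]
This contradicts \eqref{eq:upper} and \eqref{eq:lower}, because $\gamma\Delta\le2(n+q)^{-2}$. Hence \eqref{eq:main} holds. The value of the minimum follows from \eqref{eq:DV} and Proposition \ref{prop:rec}.

\section{Proof of Theorem \ref{thm:asym}}\label{app:C}

Fix $q$, take $p=1/q$, and write $\ell:=\ln(q-1)$. Then $\omega=0$, $\lambda=2\ell$, and
\[
\frac{2}{\beta}=\frac{q-2}{(q-1)\ell},\qquad\frac{\beta}{2}\alpha^{2}\theta=\frac{(q-2)\ell}{q},\qquad\ln\kappa=\frac{2\ell}{q(q-2)}+\ln\frac{(q-1)^{2}}{q(q-2)}.
\]
By Stirling's formula, $P_{n}^{*}\sim(2\pi n\theta/q)^{-1/2}$. Consequently,
\begin{equation}
n\sim\frac{q\ln(1/a)}{(q-2)\ell}\quad\Longrightarrow\quad\frac{2}{\beta}\ln\frac{\kappa P_{n}^{*}}{a}=\varphi_{q}(a)+o(1).\label{eq:conv}
\end{equation}

To prove \eqref{eq:low}, it suffices to consider a sequence of codes with $a\to0$ and $V(A)\ge\varphi_{q}(a)$. Choose integers $n$ as in \eqref{eq:conv}. Then $V(A)\ge(1-o(1))\alpha^{2}\theta n$, so Lemma \ref{lem:global} gives $ae^{\beta V(A)/2}\le(1+o(1))\kappa P_{n}^{*}$. By \eqref{eq:conv}, $V(A)\le\varphi_{q}(a)+o(1)$.

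Next, for $t\to\infty$, let $r=\lfloor\frac{t-2}{q-2}\rfloor$, $n=t+2r$, $K=K_{n,r}$, and $a(t):=a_{n,r}$. Step 1 of Appendix \ref{app:B} concerns only $K$, so it applies here. Since $\beta$ is fixed, \eqref{eq:PsiZ}, \eqref{eq:ball}, and \eqref{eq:ball2} give $\Psi(K)\sim\kappa P_{n}^{*}$. By \eqref{eq:ball} and the definition of $Z_{n}(K)$,
\[
a(t)\sim\kappa e^{-\mu}P_{n}^{*}\,(q-1)^{-t}.
\]
Hence $a(t)/a(t+1)\to q-1$, and $n\sim qt/(q-2)$ satisfies the hypothesis of \eqref{eq:conv} with $a=a(t)$. Therefore $V(K)=\varphi_{q}(a(t))+o(1)$, which is the sharpness claim.

Finally, given a small $a=M/q^{N}$, choose $t$ with $a(t+1)<a\le a(t)$. Since $\frac{q}{(q-2)\ell}\le\frac{3}{\ln2}<5$, the assumption $N\ge5\ln\frac{1}{a}$ ensures that $n\le N$. The bias vector of a uniformly random $M$-subset of $K$ has expectation $\bb(K)$. By convexity, some $M$-subset $A$ satisfies
\[
V(A)\ge V(K)=\varphi_{q}(a(t))+o(1)\ge\varphi_{q}(a)-\frac{2\ell}{\beta}-o(1).
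\]
As $2\ell/\beta=\frac{q-2}{q-1}$, this proves \eqref{eq:up}.

\begin{thebibliography}{99}

\bibitem{AK77} R.~Ahlswede and G.~O.~H. Katona. Contributions to the geometry of Hamming spaces. {\em Discrete Mathematics}, 17(1):1--22, 1977.

\bibitem{AS} I.~Alth\"ofer and T.~Sillke. An ``average distance'' inequality for large subsets of the cube. {\em Journal of Combinatorial Theory, Series B}, 56(2):296--301, 1992.

\bibitem{FWY} F.-W. Fu, V.~K. Wei, and R.~W. Yeung. On the minimum average distance of binary codes: Linear programming approach. {\em Discrete Applied Mathematics}, 111(3):263--281, 2001.

\bibitem{FH} Y.~Fang and H.~Huang. Average pairwise Hamming distance of a subset in a hypercube. {\em arXiv:2610.40486}, 2026.

\bibitem{YT} L.~Yu and V.~Y.~F. Tan. An improved linear programming bound on the average distance of a binary code. {\em arXiv:1910.09416}, 2019.

\bibitem{Yu} L.~Yu. On average distance, level-1 Fourier weight, and Chang's lemma. {\em arXiv:2504.02593}.

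\bibitem{Ku} A.~K\"undgen. Minimum average distance subsets in the Hamming cube. {\em Discrete Mathematics}, 249(1--3):149--165, 2002.

\bibitem{Mo} B.~Mounits. Lower bounds on the minimum average distance of binary codes. {\em Discrete Mathematics}, 308(24):6241--6253, 2008.

\bibitem{AA} R.~Ahlswede and I.~Alth\"ofer. The asymptotic behavior of diameters in the average. {\em Journal of Combinatorial Theory, Series B}, 61(2):167--177, 1994.

\bibitem{FKS} F.-W. Fu, T.~Kl{\o}ve, and S.-Y. Shen. On the Hamming distance between two i.i.d. random $n$-tuples over a finite set. {\em IEEE Trans. Inf. Theory}, 45(2):803--807, 1999.

\bibitem{AKh} R.~Ahlswede and L.~H. Khachatrian. The diametric theorem in Hamming spaces---optimal anticodes. {\em Advances in Applied Mathematics}, 20:429--449, 1998.

\bibitem{FT} P.~Frankl and N.~Tokushige. The Erd\H{o}s--Ko--Rado theorem for integer sequences. {\em Combinatorica}, 19(1):55--63, 1999.

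\bibitem{IMR} R.~Impagliazzo, C.~Moore, and A.~Russell. An entropic proof of Chang's inequality. {\em SIAM Journal on Discrete Mathematics}, 28(1):173--176, 2014.

\bibitem{OD} R.~O'Donnell. {\em Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{EW} R.~S. Ellis and K.~Wang. Limit theorems for the empirical vector of the Curie--Weiss--Potts model. {\em Stochastic Processes and their Applications}, 35(1):59--79, 1990.

\bibitem{Er} P.~Erd\H{o}s. On a lemma of Littlewood and Offord. {\em Bulletin of the American Mathematical Society}, 51:898--902, 1945.

\bibitem{Lu} D.~Lubell. A short proof of Sperner's lemma. {\em Journal of Combinatorial Theory}, 1(2):299, 1966.

\bibitem{Ho} W.~Hoeffding. Probability inequalities for sums of bounded random variables. {\em Journal of the American Statistical Association}, 58:13--30, 1963.

\end{thebibliography}
\end{document}
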